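\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Reach-Avoid Games with Information Delay at Nearly Equal Speeds: A Second-Order Isaacs Equation and the Sharp Capture Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a reach-avoid game with simple motion in which a faster defender sees the attacker with delay $\tau$. We ask what a deterministic defender can guarantee when its capture radius $r$ is less than the distance $\bar v_A\tau$ that the attacker can cover during the delay. The results are asymptotic: the speed ratio $\alpha$ decreases to $1$, and the deficit $1-r/(\bar v_A\tau)$ is a fixed multiple of $\sqrt{\alpha-1}$. We prove verification theorems for both players, for smooth barrier functions, in which the planar Isaacs equation acquires a second derivative in the attacker's heading. In every dimension $n\ge2$, the critical radius for guaranteed capture is $\bar v_A\tau[1-(c_n+o(1))\sqrt{\alpha-1}]$. The constant is given by an extremal problem for martingales and satisfies $\frac23\le c_n^2\le\frac23+\frac1{3(n-1)^2}$. We also find the asymptotic minimax capture time. In the plane, the defender can confine the attacker to a bounded region forever, even when it cannot guarantee capture. In dimension $n\ge3$, it cannot guard any half-space once the multiple exceeds $c_{n-1}$.
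\end{abstract}

\section{Introduction}
In a reach-avoid game, an attacker tries to enter a target and a defender tries to stop it~\cite{Isaacs}. With simple motion and perfect information, the game is usually solved by constructing a barrier and checking it against the Isaacs equation, which is of first order. The barrier comes from the set of points that the attacker can reach first, and a faster defender can capture the attacker in that set or arbitrarily close to it~\cite{Petrosjan,Dorothy,Huang}.

Much less is known when the defender's information is late. Isaacs asked how a target should maneuver to defeat prediction across a time lag~\cite{Aiming}. Later work treated discrete aiming games and mean-square prediction games~\cite{Ferguson,Grenander,Washburn}, where the opponent chooses an aim point and does not have to travel there. For pursuit, the classical method replaces the attacker by the set of positions it may have reached since it was last seen~\cite{CM,SG}. This is exact for a fixed terminal time. If capture may occur at any time, it gives only a sufficient condition, and it gives nothing when $r<\bar v_A\tau$.

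The closest work is that of Zhao, Yan, He and Duan~\cite{Zhao}, who formulated the delayed reach-avoid game used here and derived an explicit attack region. They assume $r>\bar v_A\tau$, on the ground that the defender can do no better than occupy the attacker's last observed position. We show that it can do better, and we find how much better when the speeds are nearly equal. Our contributions, all in that limit and for deterministic defenders, are as follows.

\begin{enumerate}[label=(\arabic*)]
\item We obtain a second-order Isaacs equation for the planar game. Its smooth strict supersolutions give strategies for the defender, and its smooth strict subsolutions give strategies for the attacker (Theorems~\ref{th:def} and~\ref{th:att}).
\item In every dimension $n\ge2$, we determine the sharp asymptotics of the critical capture radius and of the minimax capture time, in terms of one martingale constant (Theorem~\ref{th:cap}).
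\item We show that guarding and capturing are different problems. In the plane, the defender can still confine the attacker after guaranteed capture is lost, and the region of~\cite{Zhao} must be enlarged by a margin of exact order $\bar v_A\tau/\sqrt{\alpha-1}$ (Theorem~\ref{th:plane}). In higher dimensions, guarding a half-space fails on the same scale as capture (Theorem~\ref{th:space}).
\end{enumerate}

Several ideas come from elsewhere. Kohn and Serfaty obtained second-order equations from deterministic games~\cite{KS}. Our equation is akin to the uncertain-volatility equation of finance~\cite{ALP}, and Lemma~\ref{lm:hedge} adapts the duality between pathwise hedging and martingale measures, as in~\cite{DS}. Choosing the side of each turn according to the pursuer's position goes back to Besicovitch~\cite{Littlewood}.

Section~\ref{sec:pf} states the problem. Section~\ref{sec:eq} proves the verification theorems, and Section~\ref{sec:app} applies them to capture and guarding. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} lists what remains open.

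\section{Problem Formulation}\label{sec:pf}
An attacker $A$ at $x(t)$ and a defender $D$ at $p(t)$ move in $\R^n$, $n\ge2$, with maximum speeds $\bar v_A$ and $\alpha\bar v_A$. We measure time in units of $\tau$ and length in units of $\bar v_A\tau$. Thus $x$ is any $1$-Lipschitz path, with velocity $u=\dot x$. The path $p$ is $\alpha$-Lipschitz and, as in~\cite{Zhao}, constant on $[0,1]$. Capture occurs when $|x(t)-p(t)|\le r$.

Put $P(t)=p(t+1)$. A \emph{strategy} of $D$ is a map $x\mapsto P$ such that $x|_{[0,t]}$ determines $P|_{[0,t]}$ for every $t$. We say that $D$ \emph{guarantees} an outcome if some strategy produces it against every path. We say that $A$ \emph{can force} an outcome if, for every strategy, some path produces it. In building such a path we may use $P(t)$ at time $t$, since the past of $x$ determines it. This is the attacker's information advantage in~\cite{Zhao}.

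\begin{assumption}[Parameters and Initial Conditions]\label{as}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item $r=1-\eta$ and $\alpha=1+\gamma$, where $\gamma=g\eta^2$, the number $g>0$ is fixed, and $\eta\downarrow0$.
\item The initial distance $d_0=|p(0)-x(0)|$ is at least $2$.
\end{enumerate}
\end{assumption}

Our constants and smallness conditions on $\eta$ do not depend on the initial positions. Part (2) excludes capture during $[0,1]$. For $t\ge0$, capture is avoided at time $t+1$ exactly when
\begin{equation}\label{eq:free}
|x(t+1)-P(t)|>1-\eta .
\end{equation}
The attack region of~\cite{Zhao} is
\[
\mathcal R=\{\xi:\ |\xi-p(0)|-\alpha|\xi-x(0)|+\alpha-r\ge0\}.
\]
It contains the Apollonius ball $\mathcal B=\{\xi:\alpha|\xi-x(0)|\le|\xi-p(0)|\}$, and the triangle inequality gives
\begin{equation}\label{eq:R}
|\xi-x(0)|\le(d_0+\eta)/\gamma+1\qquad(\xi\in\mathcal R).
\end{equation}
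The defender will always open with the following classical strategy.

\begin{lemma}[Parallel Pursuit~\cite{Petrosjan}]\label{lm:par}
$D$ can achieve $P(t)=x(t)$ at some $t\le d_0/\gamma$, with $x$ in $\mathcal B$ until then.
\end{lemma}
\begin{proof}
Let $\nu=(p(0)-x(0))/d_0$ and $P=x+k\nu$, where $k(0)=d_0$ and
\[
\dot k=-u\cdot\nu-\sqrt{\alpha^2-|u|^2+(u\cdot\nu)^2}.
\]
Then $|\dot P|=\alpha$ and $-\dot k=|\dot P-u|\ge\gamma$. The Apollonius ball of $x$ and $P$ has center $(\alpha^2x-P)/(\alpha^2-1)$ and radius $\alpha k/(\alpha^2-1)$. These balls are nested, because
\[
|\alpha^2u-\dot P|^2-\alpha^2|\dot P-u|^2=\alpha^2(\alpha^2-1)(|u|^2-1)\le0.\qedhere
\]
\end{proof}

By following $x$ for two more time units, $D$ obtains $P=x$ on $[t_0-2,t_0]$ for some $t_0\le d_0/\gamma+2$.

\section{A Second-Order Isaacs Equation for the Game with Information Delay}\label{sec:eq}
We begin with an informal picture, which the proofs do not use. Call $\ell=(P-x)\cdot u$ the defender's \emph{lead}. Against a straight run, the lead can grow at rate $\gamma$, and capture occurs when it reaches $\eta$. A turn through an angle $\vartheta$ to a random side multiplies the expected lead by $\cos\vartheta$. However, turning also shortens the chord $x(t+1)-x(t)$ in~\eqref{eq:free}, by about half the variance of the heading over $[t,t+1]$. The attacker therefore wants as much unpredictable turning as possible under a bound on that variance.

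\subsection{Analysis of Unpredictable Maneuvers}
For a vector-valued function $f$, write
\[
\bar f_t=\int_t^{t+1}f,\qquad V_t(f)=\int_t^{t+1}|f-\bar f_t|^2=\iint_{t<a<b<t+1}|f(b)-f(a)|^2\,da\,db .
\]
The square root of $V_t$ is a seminorm. Call a square-integrable c\`adl\`ag martingale $(M_t)_{t\in\R}$ in $\R^{n-1}$ \emph{admissible with horizon $T\ge0$} if it vanishes for $t<0$, is constant for $t\ge T$, and almost surely satisfies $V_t(M)\le1$ for all $t$. Define
\begin{equation}\label{eq:beta}
\beta_n=\sup\frac{\E|M_T|^2}{T+1},\qquad c_n=\frac2{\sqrt{\beta_n}},
\end{equation}
where the supremum is over all horizons and all admissible martingales. We write $\beta$ for $\beta_n$.

\begin{lemma}[Bounds on the Constant]\label{lm:bounds}
With $k=n-1$, we have $12k^2/(2k^2+1)\le\beta_n\le6$. Equivalently, $\frac23\le c_n^2\le\frac23+\frac1{3k^2}$.
\end{lemma}
\begin{proof}
For an admissible martingale, $\E|M_b-M_a|^2=q((a,b])$ for a measure $q$ of total mass $\E|M_T|^2$. Hence
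\[
\int_\R\E V_t(M)\,dt=\E|M_T|^2\int_0^1\theta(1-\theta)\,d\theta=\tfrac16\E|M_T|^2 .
\]
The integrand is at most $1$ and vanishes outside $(-1,T)$, so $\beta_n\le6$.

For the lower bound, let $M$ make independent fair jumps $\pm J$ at the multiples of $1/k$ in $[0,T]$, using the coordinate axes in cyclic order. The jumps inside an open unit window are orthogonal. Their relative positions are among the numbers $\theta_i=(i+\vartheta)/k$, $0\le i<k$, for some $\vartheta\in[0,1]$. Thus $V_t(M)\le J^2\sum_i\theta_i(1-\theta_i)$. The sum is largest at $\vartheta=1/2$, where it equals $(2k^2+1)/(12k)$. Take $J^2$ to be the reciprocal of this number and let $T\to\infty$.
\end{proof}

We shall use two elementary facts. First, if $V_\sigma(f)\le v^2$ for all $\sigma$ between $t$ and $t'$, then
\begin{equation}\label{eq:means}
|\bar f_t-\bar f_{t'}|\le6v(1+|t-t'|).
\end{equation}
Indeed, when two windows overlap in length at least $1/2$, each of their means is within $\sqrt2v$ of the mean over the overlap.

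Second, stopping a martingale at a stopping time $\sigma$ preserves the bound $V_t(M)\le1$. This follows from Jensen's inequality, since $M_{a\wedge\sigma}=\E[M_a\mid\mathcal F_\sigma]$. If the bound holds for $t\in[s-1,s]$, then stopping at $s$ and applying~\eqref{eq:means} gives
\begin{equation}\label{eq:point}
|M_s-\bar M_{s-1}|\le12 .
\end{equation}
In particular, admissible martingales are bounded.

The next lemma will be used by the attacker, and the one after it by the defender.

\begin{lemma}[Finitely Many Turning Times]\label{lm:disc}
For every $\eps>0$, there is an admissible martingale that changes value only at finitely many deterministic times and satisfies $\E|M_T|^2\ge(\beta-\eps)(T+1)$.
\end{lemma}
\begin{proof}
Take a nearly optimal admissible $M$. We may assume $T>0$. Given $\eps'>0$, put $\sigma_0=0$ and
\[
\sigma_{i+1}=T\wedge\inf\{t>\sigma_i:|M_t-M_{\sigma_i}|>\eps'\}.
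\]
The paths are c\`adl\`ag, so $\sigma_i=T$ eventually. For large $J$, the admissible martingale $N=M_{\cdot\wedge\sigma_J}$ is therefore still nearly optimal.

Let $N^h_t=N_{h\lfloor t/h\rfloor}$, where $h$ divides $T$. On every path, $|N^h-N|\le2\eps'$ outside at most $J+1$ grid cells. Hence
\[
\sqrt{V_t(N^h)}\le1+2\eps'+2\|M\|_\infty\sqrt{(J+1)h}.
\]
Divide $N^h$ by the right side, and take first $\eps'$ and then $h$ small.
\end{proof}

A \emph{hedge} on $[0,L]$ assigns to each $\phi\in L^2([0,L];\R^{n-1})$ a path $\zeta$ in $\R^{n-1}$ with $\zeta(0)=\zeta(L)=0$. We require that $\phi|_{[0,t]}$ determine $\zeta|_{[0,t]}$ and that all these paths have a common Lipschitz constant. The defender will use $\zeta$ as a small sideways offset.

\begin{lemma}[Hedging Against Predictable Turns]\label{lm:hedge}
Let $\eps,B>0$. For every sufficiently large integer $L$, there is a hedge such that
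\begin{equation}\label{eq:hedge}
|\bar\phi_{L-1}|^2+\int_0^L\dot\zeta\cdot\phi\le(\beta+\eps)L
\end{equation}
for all $\phi$ in $\Phi=\{\phi:\ |\bar\phi_0|\le B,\ V_t(\phi)\le1\text{ for }0\le t\le L-1\}$.
\end{lemma}
\begin{proof}
\emph{Step 1: separation.} The set $\Phi$ is closed and convex, and it is bounded by~\eqref{eq:means}. So it is compact and metrizable in the weak topology. Consider the hedges
\[
\dot\zeta=F(\phi)\big(h^{-1}\mathbf 1_{[s,s+h]}-\mathbf 1_{[L-1,L]}\big),\qquad[s,s+h]\subset[0,L-1],
\]
where $F$ is a bounded continuous vector function of finitely many integrals $\int_0^\sigma\phi$ with $\sigma\le s$. Finite sums of these are hedges, and the corresponding functions $\phi\mapsto\int\dot\zeta\cdot\phi$ form a subspace of $C(\Phi)$.

Suppose that no hedge satisfies~\eqref{eq:hedge}. Then this subspace misses the open convex set of all $f\in C(\Phi)$ with $f(\phi)+|\bar\phi_{L-1}|^2<(\beta+\eps)L$ on $\Phi$. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ on $\Phi$ that annihilates the subspace and satisfies
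\begin{equation}\label{eq:big}
\E|\bar\phi_{L-1}|^2\ge(\beta+\eps)L .
\end{equation}

\emph{Step 2: under $\mu$, the path is a martingale.} Let $\mathcal F_s$ be generated by the integrals $\int_0^\sigma\phi$, $\sigma\le s$. Annihilation means that
\[
\E[\bar\phi_{L-1}\mid\mathcal F_s]=\E\Big[h^{-1}\int_s^{s+h}\phi\ \Big|\ \mathcal F_s\Big].
\]
Extend $\phi$ by zero to negative times. As $h\to0$, the averages of $\phi$ over $[s,s+h]$ and over $[s-h,s]$ both converge to $\phi$ in $L^2(ds\,d\mu)$. The second average is $\mathcal F_s$-measurable. Hence the left side equals $\phi(s)$ for almost every $(s,\phi)$ with $s<L-1$.

Let $M$ be a c\`adl\`ag version of $\E[\bar\phi_{L-1}\mid\mathcal F_{s+}]$. It agrees almost surely with the left side for all but countably many $s$. Thus, almost surely, $M=\phi$ almost everywhere on $[0,L-1]$.

\emph{Step 3: making the martingale admissible.} The martingale $N=M_{\cdot\wedge(L-2)}$ satisfies $V_t(N)\le1$ for all $t\ge0$. By~\eqref{eq:means} and~\eqref{eq:point}, $|N_s-N_{s'}|\le36$ whenever $s,s'\ge1$ and $|s-s'|\le1$. Put $R=L^{1/4}$, $\chi(t)=\min\{1,(t-1)^+/R\}$, and
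\[
N'_t=\int_0^t\chi\,dN=\int_0^t\chi'(\sigma)(N_t-N_\sigma)\,d\sigma ,
\]
with $N'_t=0$ for $t<0$. For $1\le t\le s\le t+1$,
\[
|N'_s-N'_t-\chi(t)(N_s-N_t)|\le36/R,
\]
and $|N'_s|\le36/R$ for $s\le2$. So $N'/(1+36/R)$ is admissible with horizon $L-2$. Since $N'$ and $N$ have the same increments after time $1+R$,
\[
\E|N_{L-2}-N_{1+R}|^2\le\E|N'_{L-2}|^2\le(1+36/R)^2\beta L .
\]
Again by~\eqref{eq:means} and~\eqref{eq:point}, $|N_{1+R}|\le B+6R+18$ and $|\bar\phi_{L-1}-N_{L-2}|\le30$. Therefore
\[
(\E|\bar\phi_{L-1}|^2)^{1/2}\le(1+36/R)\sqrt{\beta L}+B+6R+48 .
\]
This contradicts~\eqref{eq:big} for large $L$.
\end{proof}

\subsection{Barrier Functions}
We describe the game by a slow time $s$, a slow position $X$ and a heading $e$. Up to a choice of origin, $s=\eta t$ and $X=\eta x$.

A \emph{barrier function} is a smooth function $W(s,X,v)$ on $\R\times\R^n\times(\R^n\setminus\{0\})$ that is positively homogeneous of degree one in $v$. We require $W$ and its derivatives up to order three to be bounded on $|v|=1$. The number $\eta W(s,X,e)$ is the lead that $D$ aims to hold and that $A$ aims to deny it.

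At a state $z=(s,X,e)$ with $|e|=1$, put
\[
G=\nabla_vW,\qquad H=\nabla_v^2W,\qquad\LL W=\partial_sW+e\cdot\nabla_XW .
\]
Let $\overline\Lambda$ and $\underline\Lambda$ be the positive parts of the largest and smallest eigenvalues of $H$ on $e^\perp$. Homogeneity gives $G\cdot e=W(z)$ and $He=0$. With $\Pi$ the projection onto $e^\perp$ and $H[v]=v^\top Hv$, Taylor's formula becomes
\begin{equation}\label{eq:taylor}
W(s,X,v)=G\cdot v+\tfrac12H[\Pi v]+O(|v-e|^3).
\end{equation}

In the plane, with $e=(\cos\theta,\sin\theta)$, both $\overline\Lambda$ and $\underline\Lambda$ equal $(W_{\theta\theta}+W)^+$. The hypotheses of the next two theorems are then the two strict inequalities belonging to a single equation,
\begin{equation}\label{eq:pde}
\partial_sW+e\cdot\nabla_XW+\beta_2\,(1-W)\,(W_{\theta\theta}+W)^+=g .
\end{equation}
It is in this sense that~\eqref{eq:pde} is the Isaacs equation of the delayed game. Neither theorem uses Assumption~\ref{as}(2).

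\subsection{Strategies and Verification}
\begin{theorem}[Verification for the Defender]\label{th:def}
Let $W$ be a barrier function with $W(0,0,\cdot)=0$, let $\K$ be a set of pairs $(s,X)$, and let $\delta>0$. Suppose that
\begin{equation}\label{eq:super}
\LL W+\beta(1-W)\overline\Lambda\le g-\delta
\end{equation}
at all states with $(s,X)\in\K$ and $W\le1+\delta$. Suppose also that $P=x$ on $[t_0-2,t_0]$.

Then there are an integer $L$ and, for all small $\eta$, a strategy after $t_0$ with the following property. Put $t_j=t_0+jL$ and $z_j=(s_j,X_j,e_j)$, where
\[
s_j=\eta jL,\qquad X_j=\eta\big(x(t_j-1)-x(t_0-1)\big),
\]
and $e_j$ is the direction of $\bar u_{t_j-2}$ (arbitrary if this vector is zero). If $(s_i,X_i)\in\K$ for all $i<j$ and there is no capture up to time $t_{j+1}+1$, then
\begin{equation}\label{eq:concl}
W(z_j)\le1+O(\sqrt\eta),\qquad X_{j+1}=X_j+\eta Le_j+O(\eta^{3/2}),
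\end{equation}
uniformly in $j$ and in the attacker's path.
\end{theorem}
\begin{proof}
The letter $C$ denotes constants that depend only on $W$. Fix a small $\eps>0$. Take $B=C/\sqrt\eps$, with $C$ from~\eqref{eq:close} below, and then a large $L$ and a hedge from Lemma~\ref{lm:hedge}. The constants in $O(\cdot)$ may depend on these choices. A subscript $j$ denotes evaluation at $z_j$, and block $j$ is the interval $[t_j,t_{j+1}]$.

\emph{Step 1: the strategy.} Identify $e_j^\perp$ with $\R^{n-1}$ and set
\[
a_j=\sqrt{2\eta[(1-W_j)^++\eps]},\qquad\phi(\sigma)=\Pi_ju(t_j+\sigma)/a_j .
\]
Let $\zeta$ be the hedge of $\phi$. For $0\le\sigma\le L$, define the offset
\begin{equation}\label{eq:offset}
b(t_j+\sigma)=\eta G_j+\tfrac12\eta\overline\Lambda_ja_j\zeta(\sigma)+(\sigma-L+1)^+\eta(G_{j+1}-G_j),
\end{equation}
and put $b=0$ before $t_0$. The offset is continuous. It depends only on the past of $x$, because $z_{j+1}$ is known at time $t_{j+1}-1$.

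After $t_0$, the defender follows $Z=x+b$ by the law
\[
\dot P=\alpha\,(Z-P)/\max\{|Z-P|,\eta^2\}.
\]
The gap $\kappa=|Z-P|$ satisfies $\dot\kappa\le|\dot Z|-\alpha$ while $\kappa\ge\eta^2$. Hence
\begin{equation}\label{eq:gap}
\kappa(t)\le\eta^2+\sup_{t_0\le t'\le t}\int_{t'}^t(|\dot Z|-\alpha).
\end{equation}

We argue by induction on $j$. Under the hypotheses of~\eqref{eq:concl}, we prove~\eqref{eq:concl} and show that $|\dot b|=O(\eta^{3/2})$ on block $j$. If also $(s_j,X_j)\in\K$, we prove
\begin{equation}\label{eq:budget}
\int_{t_j}^{t_{j+1}}(|\dot Z|-\alpha)\le0 .
\end{equation}

\emph{Step 2: a surviving attacker runs almost straight.} For small $\eta$ we always have $|b|\le C\eta$, and the integral of $|\dot b|$ over a block is at most $C\eta$. In~\eqref{eq:gap}, complete earlier blocks contribute nothing positive. There are at most two other pieces, and on them $|\dot Z|-\alpha\le|\dot b|$. Thus $\kappa\le C\eta$ up to time $t_{j+1}$.

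By~\eqref{eq:free},
\begin{equation}\label{eq:free2}
|\bar u_t-b(t)|>1-\eta-\kappa(t)\qquad(t_0-2\le t\le t_{j+1}).
\end{equation}
So $V_t(u)\le1-|\bar u_t|^2\le C\eta$ on this range. By~\eqref{eq:means}, for $i\in\{j,j+1\}$ and $t_j-2\le t\le t_{j+1}$,
\begin{equation}\label{eq:close}
|\bar u_t-e_i|\le C\sqrt\eta\,(1+|t-t_i|).
\end{equation}
Summing $L$ chords gives the second part of~\eqref{eq:concl}. We also get $|G_{j+1}-G_j|=O(\sqrt\eta)$, and hence $|\dot b|=O(\eta^{3/2})$ on block $j$, with a constant independent of $j$.

Using~\eqref{eq:gap} again, we improve the gap to $\kappa=O(\eta^{3/2})$. On block $j$ we have $\bar u_t\cdot b(t)=\eta W_j+O(\eta^{3/2})$. Squaring~\eqref{eq:free2} gives
\[
0\le V_t(u)\le1-|\bar u_t|^2\le2\eta(1-W_j)+O(\eta^{3/2}).
\]
This proves the first part of~\eqref{eq:concl}. It also gives $V_t(u)\le a_j^2$. Since $|\bar\phi_0|\le B$ by~\eqref{eq:close}, we have $\phi\in\Phi$.

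\emph{Step 3: the defender has enough speed.} Since $|u|\le1$,
\[
|\dot Z|\le\tfrac12(1+|\dot Z|^2)\le1+u\cdot\dot b+\tfrac12|\dot b|^2 .
\]
Put $v=\bar u_{t_{j+1}-1}$, so that $\Pi_jv=a_j\bar\phi_{L-1}$. By~\eqref{eq:offset},
\[
\int_{t_j}^{t_{j+1}}(|\dot Z|-1)\le\tfrac12\eta\overline\Lambda_ja_j^2\int_0^L\dot\zeta\cdot\phi+\eta\,v\cdot(G_{j+1}-G_j)+O(\eta^3).
\]
Apply~\eqref{eq:taylor} at $z_j$ and at $z_{j+1}$. By~\eqref{eq:close}, $|v-e_{j+1}|^2\le C\eta$, and by~\eqref{eq:concl},
\[
W(s_{j+1},X_{j+1},v)-W(s_j,X_j,v)=\eta L\,\LL W_j+O(\eta^{3/2}).
\]
It follows that
\[
v\cdot(G_{j+1}-G_j)\le\eta L\,\LL W_j+\tfrac12\overline\Lambda_ja_j^2|\bar\phi_{L-1}|^2+C\eta+O(\eta^{3/2}).
\]
Now~\eqref{eq:hedge} yields
\[
\int_{t_j}^{t_{j+1}}(|\dot Z|-1)\le\eta^2L\Big[\LL W_j+(\beta+\eps)\big((1-W_j)^++\eps\big)\overline\Lambda_j+\frac CL\Big]+O(\eta^{5/2}).
\]
By~\eqref{eq:concl}, $(1-W_j)^+=1-W_j+O(\sqrt\eta)$. If $(s_j,X_j)\in\K$, then~\eqref{eq:super} bounds the bracket by $g-\delta/2$, provided that $\eps$ is small, $L$ is large and $\eta$ is small. Since $\alpha-1=g\eta^2$, this proves~\eqref{eq:budget}.
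\end{proof}

For the attacker we use unit speed and a piecewise constant, right-continuous heading $u$. Write $d=P-x$ and $\ell=d\cdot u$, and put $\omega=\alpha-\dot P\cdot u\ge0$. Between turns,
\begin{equation}\label{eq:lead}
\dot\ell=\gamma-\omega,\qquad|\dot d|^2\le\gamma^2+2\omega .
\end{equation}

\begin{theorem}[Verification for the Attacker]\label{th:att}
Let $W$ be a barrier function and $\delta>0$. Let $\K$ be a set of states, containing $z_0=(0,0,e_0)$, on which
\begin{equation}\label{eq:sub}
W\le1-\delta,\qquad\LL W+\beta(1-W)\underline\Lambda\ge g+\delta .
\end{equation}
Suppose that $t_0\ge1$, and that $u=e_0$ and $\ell\le\eta W(z_0)$ on $[0,t_0)$.

Then there is $L\ge1$ such that, for all small $\eta$ and every strategy of $D$, the attacker has a continuation with the following properties. Put
\[
t_j=t_0+jL,\qquad z_j=(s_j,X_j,e_j)=\big(\eta jL,\ \eta(x(t_j)-x(t_0)),\ u(t_j-)\big),
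\]
and let $J\le\infty$ be the first index with $z_J\notin\K$. Then~\eqref{eq:free} holds for $0\le t<t_J$. On each block $[t_j,t_{j+1})$ we have $u=e_j+O(\sqrt\eta)$, and $u=e_j$ if $\LL W(z_j)\ge g+\delta$.
\end{theorem}
\begin{proof}
Fix a small $\eps\in(0,\delta)$. Take $M$ from Lemma~\ref{lm:disc} and put $L=T+1$. After $t_J$ the attacker runs straight. Before then, we maintain the inequality $\ell(t_j-)\le\eta W_j$.

\emph{Step 1: the maneuver.} On block $j$, consider the excess lead
\[
Q(t)=\ell(t)-\eta W(s_j,X_j,u(t)).
\]
It is nonpositive as the block begins, and it grows at rate at most $\gamma$ between turns. The heading will stay within $O(\sqrt\eta)$ of $e_j$, so
\[
W_{j+1}=W(s_j,X_j,e_{j+1})+\eta L\,\LL W_j+O(\eta^{3/2}).
\]
It therefore suffices to achieve
\begin{equation}\label{eq:goal}
Q(t_{j+1}-)\le\eta^2L(\LL W_j-\delta/2).
\end{equation}

If $\LL W_j\ge g+\delta$, a straight run does this. Otherwise $\underline\Lambda_j>0$, by~\eqref{eq:sub}. Put
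\[
a=\sqrt{2\eta(1-W_j-\eps)},\qquad K=L\big(g+\delta+\sup|\LL W|\big).
\]
The attacker builds a sample path of $M$ in $e_j^\perp$, one value at a time, and uses the heading
\[
u(t_j+\sigma)=\sqrt{1-a^2|M_\sigma|^2}\;e_j+aM_\sigma .
\]
Let $R$ be the conditional expectation of $|M_T|^2-|M_\sigma|^2$ given the values chosen so far. It is bounded, starts at $\E|M_T|^2$ and ends at $0$. At each turning time of $M$, the attacker applies the first applicable rule.
\begin{enumerate}[label=(\roman*)]
\item If $Q<-K\eta^2$, it runs straight for the rest of the block.
\item If $|d|\ge\eta^{3/4}$, it turns through the angle $\eta$, away from the component of $d$ orthogonal to $u$. It then runs straight for the rest of the block.
\item Otherwise it chooses the next value of $M$ so that the increment of $Q-\frac12\eta a^2\underline\Lambda_jR$ is at most its conditional mean.
\end{enumerate}
In (iii), the vector $d$ is already determined, and the mean is over the regular conditional law of the next value. We always choose outside the exceptional null sets. Then the martingale identities hold at every step, and every stopped path that we construct satisfies $V_t\le1$.

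\emph{Step 2: the lead stays below the barrier.} We show along the successive turning times that $Q\le O(\eta^2)$. At a turn of type (ii) or (iii), this gives $|Q|=O(\eta^2)$, and hence
\begin{equation}\label{eq:atturn}
\ell=\eta W_j+O(\eta^{3/2})\quad\text{just before the turn.}
\end{equation}

Consider a turn of type (iii), and let $\Delta$ denote increments across it. The conditional mean $\E\Delta u$ is a multiple of $e_j$ of size $O(\eta)$. Since $|d|<\eta^{3/4}$, \eqref{eq:atturn} gives $(d-\eta G_j)\cdot e_j=O(\eta^{5/4})$. By~\eqref{eq:taylor} and the martingale property,
\begin{align*}
\E\Delta Q&=(d-\eta G_j)\cdot\E\Delta u-\tfrac12\eta a^2\,\E H_j[\Delta M]+O(\eta^{5/2})\\
&\le-\tfrac12\eta a^2\underline\Lambda_j\,\E|\Delta M|^2+O(\eta^{9/4}).
\end{align*}
Also $\E\Delta R=-\E|\Delta M|^2$. Thus $Q-\frac12\eta a^2\underline\Lambda_jR$ increases by at most $O(\eta^{9/4})$ at the turn. The number of turns in a block is bounded, so $Q\le O(\eta^2)$ persists. If only rule (iii) is used, then
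\[
Q(t_{j+1}-)\le\eta^2L\big[g-(\beta-\eps)(1-W_j-\eps)\underline\Lambda_j\big]+O(\eta^{9/4}).
\]
For small $\eps$ and $\eta$, this and~\eqref{eq:sub} give~\eqref{eq:goal}.

At a turn of type (ii), the component of $d$ orthogonal to $u$ has length at least $\eta^{3/4}/2$. The turn lowers $\ell$ by at least $\eta^{7/4}/3$ and changes $\eta W$ by $O(\eta^2)$. So $Q<-K\eta^2$ after either (i) or (ii), and the choice of $K$ gives~\eqref{eq:goal}.

In all cases,
\begin{equation}\label{eq:upper}
\ell\le\eta W_j+O(\eta^{3/2})\quad\text{on }[t_j-1,t_{j+1}).
\end{equation}
For the part before $t_j$, use $|W_j-W_{j-1}|=O(\sqrt\eta)$, or the hypothesis on $\ell$ if $j=0$.

\emph{Step 3: there is no capture.} Let $0\le t<t_J$. If $(t,t+1)$ contains no turn, then
\[
|x(t+1)-P(t)|=|u(t)-d(t)|\ge1-\ell(t)>1-\eta .
\]

Otherwise, all turns in $(t,t+1)$ belong to one block $j$, because $L=T+1$. Let $t^*$ be the last of them. By~\eqref{eq:atturn} and~\eqref{eq:upper}, both $\ell(t)-\ell(t^*-)$ and the jumps of $\ell$ are bounded above by $O(\eta^{3/2})$. So~\eqref{eq:lead} gives
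\[
\int_t^{t^*}\omega=O(\eta^{3/2}),\qquad\int_t^{t^*}|\dot d|=O(\eta^{3/4}).
\]
We have $u\cdot\dot d=\gamma-\omega$, and $u$ varies by $O(\sqrt\eta)$ on the window. Hence, for $\sigma\in[t,t^*]$,
\[
u(\sigma)\cdot d(t)=\ell(\sigma)-u(\sigma)\cdot\int_t^\sigma\dot d\le\eta W_j+O(\eta^{5/4}).
\]
The heading is constant on $[t^*,t+1)$, so the same bound holds for $\bar u_t\cdot d(t)$.

On the window, $u=e_j+aM+O(\eta)$, where $M$ is the chosen path, possibly stopped. Thus $1-|\bar u_t|^2=V_t(u)\le a^2+O(\eta^{3/2})$. Therefore
\[
|x(t+1)-P(t)|^2\ge|\bar u_t|^2-2\bar u_t\cdot d(t)\ge1-2\eta(1-\eps)-O(\eta^{5/4})>(1-\eta)^2.\qedhere
\]
\end{proof}

\section{Capture and Guarding with Information Delay}\label{sec:app}
\subsection{The Capture Threshold and the Capture Time}
Let $T^*$ be the infimum, over strategies, of the worst-case capture time.

\begin{theorem}[Sharp Capture Threshold]\label{th:cap}
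Let $n\ge2$ and let Assumption~\ref{as} hold. Put $\lambda=\eta/(c_n\sqrt\gamma)=\sqrt{\beta_n/(4g)}$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda>1$, then for all small $\eta$ the attacker can force perpetual evasion.
\item If $\lambda<1$, then for all small $\eta$ the defender guarantees capture, and uniformly in $d_0$,
\begin{equation}\label{eq:time}
T^*=\frac{d_0}\gamma+\frac\eta\gamma\left(\frac{\arcsin\lambda}{\lambda\sqrt{1-\lambda^2}}+o(1)\right).
\end{equation}
\end{enumerate}
Consequently, in the original units, the infimum of the radii at which capture can be guaranteed is
\[
r^*=\bar v_A\tau\big[1-(c_n+o(1))\sqrt{\alpha-1}\,\big]\qquad(\alpha\downarrow1).
\]
\end{theorem}
\begin{proof}
For $W=y(s)|v|$ with $y\ge0$, we have $\LL W=y'$ and $\overline\Lambda=\underline\Lambda=y$.

(a) Here $g<\beta/4$, so $y\equiv1/2$ satisfies~\eqref{eq:sub} at every state for some $\delta>0$. The attacker chooses $e_0$ with $d(0)\cdot e_0\le0$ and runs straight until $t_0=1$. During this run, $\ell\le\gamma\le\eta/2$. Theorem~\ref{th:att} applies with $J=\infty$.

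(b) Here $g>\beta/4$. For small $\delta>0$, let
\[
y_\pm'=g\pm\delta-\beta y_\pm(1-y_\pm),\qquad y_\pm(0)=0 .
\]
Both solutions increase. Let $S_+$ be the time at which $y_+=1-\delta$, and let $S_-$ be the time at which $y_-=1+\delta$. Cut each solution off outside a neighborhood of $[0,S_\pm]$, so that it defines a barrier function.

The attacker runs directly away from $p(0)$ until $t_0=d_0/\gamma$. By~\eqref{eq:lead}, $\ell\le0$ until then. Theorem~\ref{th:att}, with $y_+$ and $\K=\{0\le s\le S_+\}$, gives $T^*\ge d_0/\gamma+S_+/\eta$.

The defender uses Lemma~\ref{lm:par} and then Theorem~\ref{th:def}, with $y_-$ and $\K=\{0\le s\le S_-\}$. At the first $j$ with $s_j>S_-$, we have $W_j>1+\delta$. This contradicts~\eqref{eq:concl} unless capture occurs by time $t_{j+1}+1$. So $T^*\le d_0/\gamma+S_-/\eta+O(1)$.

As $\delta\to0$, both $S_+$ and $S_-$ tend to
\[
\int_0^1\frac{dy}{g-\beta y(1-y)}=\frac{\arcsin\lambda}{g\lambda\sqrt{1-\lambda^2}} .
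\]
Since $1/(g\eta)=\eta/\gamma$, this proves~\eqref{eq:time}. The formula for $r^*$ follows because enlarging $r$ preserves guaranteed capture.
\end{proof}

A faster defender can imitate a slower one. Hence $r^*<\bar v_A\tau$ for every $\alpha>1$, and the condition $r>\bar v_A\tau$ is never necessary for capture.

\subsection{The Attack Region in the Plane}
We now let $W$ depend on the heading. The following theorem holds for every $g>0$, including the range in which the attacker can evade forever.

\begin{theorem}[Confinement With or Without Capture]\label{th:plane}
Let $n=2$ and let Assumption~\ref{as} hold. There are constants $C_1,C_2>0$, depending only on $g$, such that the following hold for all small $\eta$.
\begin{enumerate}[label=(\alph*)]
\item The defender guarantees that, as long as it is not captured, the attacker stays within distance $C_1/\eta$ of $\mathcal B$, and hence of $\mathcal R$.
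\item There is a half-plane at distance at least $C_2/\eta$ from $\mathcal R$ into which the attacker can force entry before capture.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose a smooth $f:[-1,1]\to[0,1]$ with $f(w)=\sqrt{1-w^2}$ for $|w|\le1/2$. The function $(\partial_\theta^2+1)f(\cos\theta)$ vanishes where $|\cos\theta|\le1/2$. Let $h$ bound its absolute value.

Put $Y_2=Y_1+5/g$, and choose smooth functions $k_1(Y)$ and $k_2(Y)$ as follows.
\begin{itemize}
\item $k_2=0$ for $Y\le Y_1$, $k_2=2$ for $Y\ge Y_2$, and $0\le k_2'\le g/2$.
\item $k_1=0$ for $Y\le0$, $k_1'\le g/2$ on $[0,Y_1]$, and $k_1=4\exp(16\beta h(Y_2+1-Y))$ for $Y\ge Y_1$.
\end{itemize}
The value $k_1(Y_1)$ does not depend on $Y_1$, so this is possible when $Y_1$ is large. Define a barrier function by
\[
W=k_1(Y)\,w+k_2(Y)f(w),\qquad Y=|X|-R_0,\qquad w=e\cdot X/|X| .
\]
It vanishes for $|X|\le R_0$. Let $\K=\{Y\le Y_2+1\}$. On $\K$,
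\[
\LL W=k_1'w^2+k_2'wf(w)+O(1/R_0),
\]
and we take $R_0$ so large that the last term is at most $g/4$.

If $Y\le Y_1$ or $|w|\le1/2$, then $\overline\Lambda=0$ and $\LL W\le3g/4$. If $Y_1\le Y\le Y_2+1$ and $w\ge1/2$, then $W\ge2$, and~\eqref{eq:super} imposes no condition. If $Y_1\le Y\le Y_2+1$ and $w\le-1/2$, then $k_2'wf\le0$, $1-W\le2k_1$ and $\overline\Lambda\le2h$, so
\[
k_1'w^2+\beta(1-W)\overline\Lambda\le-4\beta hk_1+4\beta hk_1=0 .
\]
Thus~\eqref{eq:super} holds with $\delta=\min\{g/4,1/2\}$.

The defender uses Lemma~\ref{lm:par} and then Theorem~\ref{th:def}. In the annulus $Y_2\le Y\le Y_2+1$, we have $W\ge\sqrt3$ whenever $w\ge0$. By compactness, there is $w_0>0$ such that $W\le3/2$ implies $w\le-w_0$ there. So~\eqref{eq:concl} gives $|X_{j+1}|<|X_j|$ whenever $X_j$ lies in the annulus and no capture occurs by $t_{j+1}+1$.

Each step has length at most $\eta L$, so the points $X_j$ cannot cross the annulus. Until capture, the attacker therefore stays within $(R_0+Y_2+1)/\eta+O(1)$ of $x(t_0-1)$. That point is within distance $1$ of $\mathcal B$.

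(b) The attacker runs directly away from $p(0)$, with heading $e_0$, until $t_0=d_0/\gamma$. Let $Y=e_0\cdot X$, and measure $\theta$ from $e_0$. Choose smooth functions $\chi$ and $\psi$ with values in $[0,1]$. Let $\chi(q)=0$ for $q\le1/8$ and $\chi(q)=1$ for $q\ge1/4$. Let $\psi$ be supported in $[-1/2,1/2]$, with $\psi(0)=1$. For small $0<\delta<\eps$, put
\[
Y^*=\frac{1-\delta+\eps}{g+\delta},\qquad q=(g+\delta)(Y^*-Y),\qquad W=1-\delta-\frac q{\cos\theta}+\eps\chi(q)\psi(\theta).
\]
We use this formula near $\K=\{0\le Y\le Y^*,\ |\theta|\le1\}$ and extend it to a barrier function. Then $W(z_0)=0$, and $W\le1-\delta$ on $\K$.

Outside the rectangle $1/8\le q\le1/4$, $|\theta|\le1/2$, we have $\LL W=g+\delta$ on $\K$. Inside it, $\LL W=g+\delta+O(\eps)$ and $1-W\ge1/10$, while
\[
W_{\theta\theta}+W=1-\delta-\frac{2q}{\cos^3\theta}+O(\eps)\ge\frac15 .
\]
Thus~\eqref{eq:sub} holds once $\eps$ is small in terms of $g$. Fix such an $\eps$, and then take $\delta$ so small that $Y^*>1/g$.

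Apply Theorem~\ref{th:att}. The attacker turns only in blocks that start in the rectangle, so $|\theta|\le1/2+O(\sqrt\eta)$ throughout. Hence $Y$ increases steadily, and the state leaves $\K$ through $Y=Y^*$. The attacker thus enters the half-plane
\[
\{\xi:\ e_0\cdot(\xi-x(0))\ge d_0/\gamma+Y^*/\eta\}
\]
before capture. By~\eqref{eq:R}, this half-plane is at distance at least $(Y^*-1/g)/\eta-1$ from $\mathcal R$.
\end{proof}

For $\lambda>1$ and a target farther than $C_1/\eta$ from $\mathcal B$, the planar game is a stand-off. The defender protects the target forever, yet it cannot force the game to end.

The strategy in (a) uses neither the target nor any other defender. If several defenders with different delays each meet the hypotheses in their own units, they confine the attacker to the intersection of their enlarged Apollonius discs, without communication. With several attackers, join a defender to an attacker whenever the enlarged disc of that pair misses the target. Any matching in this graph gives a set of attackers that are all kept out.

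\subsection{Guarding in Higher Dimensions}
A third dimension lets the attacker evade and advance in orthogonal directions.

\begin{theorem}[Guarding a Half-Space]\label{th:space}
Let $n\ge3$ and let Assumption~\ref{as} hold. The following hold for all small $\eta$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta/\sqrt\gamma<c_n$, the defender guarantees capture and keeps the attacker within $O(1/\eta)$ of $\mathcal B$.
\item If $\eta/\sqrt\gamma>c_{n-1}$, the attacker can force entry into any given half-space before capture.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In the proof of Theorem~\ref{th:cap}(b), capture follows the end of parallel pursuit within time $O(1/\eta)$.

(b) Let $\nu$ be the unit normal pointing into the half-space. The attacker keeps the constant velocity component $\eta^2\nu$, which leaves it the speed $v=\sqrt{1-\eta^4}$ in $\nu^\perp$. The projection of $P$ onto $\nu^\perp$ is then a strategy against the projection of $x$.

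Divide lengths in this projected game by $v$. Its capture radius becomes $1-\eta'$, where $\eta'=\eta+O(\eta^4)$. Fix $g'\in(g,\beta_{n-1}/4)$. For small $\eta$, the defender's speed is at most $1+g'\eta'^2$. The proof of Theorem~\ref{th:cap}(a), in dimension $n-1$, establishes~\eqref{eq:free} for all $t\ge0$, whatever the projected initial distance. Projection does not increase distances, so the attacker is never captured. Its steady advance along $\nu$ takes it into the half-space.
\end{proof}

\section{Numerical Values}\label{sec:num}
The following numbers are evaluations of the limiting formulas, not simulations. Lemma~\ref{lm:bounds} gives
\[
0.816\le c_2\le1,\qquad0.816\le c_3\le0.867,\qquad0.816\le c_4\le0.839,
\]
and $c_n\to\sqrt{2/3}$. In three dimensions, guaranteed capture and half-space guarding are therefore both lost as $\eta/\sqrt\gamma$ passes through the interval $[0.816,1]$. In the plane, capture is lost in the same interval, while guarding survives at every fixed value of the ratio.

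Against an attacker running straight away, the final phase of the pursuit lasts about $\eta/\gamma$. By~\eqref{eq:time}, optimal maneuvering multiplies this time by about $1.21$ at $\lambda=0.5$, by $2.85$ at $\lambda=0.9$, and by $10.2$ at $\lambda=0.99$.

\section{Conclusion}\label{sec:con}
At nearly equal speeds, information delay adds a second derivative in the attacker's heading to the Isaacs equation. The resulting verification theorems give the sharp capture threshold and the asymptotic minimax capture time in every dimension $n\ge2$. They also show that a planar defender can guard a target against an attacker that it cannot catch.

Several questions remain open. The constant $\beta_n$ is characterized by~\eqref{eq:beta} and bounded explicitly, but we have no closed form for it. We have not proved a comparison principle for~\eqref{eq:pde}, so Theorem~\ref{th:plane} gives only the order of the margin. The borderline case $\lambda=1$, the scale at which planar guarding fails, the threshold at a fixed speed ratio, and randomized defenders are not treated here.

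\end{document}
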